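\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of the exponential tail bound\\ for Heavy-Tailed U-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakhshizadeh bounded the tail of a U-statistic by a Gaussian term plus terms governed by the tail of the kernel. We prove this theorem in a few lines, with the same hypotheses and constants. The deviation event is symmetric in the sample, so all summands have the same mean on it. Together with $1+x\le e^x$, this replaces the truncated U-statistic, Hoeffding's representation and the comparison of moment generating functions. We also derive the accompanying large deviation limits, with one argument for all four of Bakhshizadeh's model kernels. For these limits we add a monotonicity condition on the tail, and we show by an example that they are false as originally stated.
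\end{abstract}

\section{Introduction}

Let $X,X_1,\dots,X_n$ be iid real random variables, and let $h:\R^m\to\R$ be a symmetric Borel function, where $m\le n$. For an $m$-element set $S=\{i_1,\dots,i_m\}\subseteq\{1,\dots,n\}$ put $h_S=h(X_{i_1},\dots,X_{i_m})$. The U-statistic with kernel $h$ is
\[
U_n=\binom nm^{-1}\sum_{|S|=m}h_S .
\]
We write $k=\lfloor n/m\rfloor$, and we use $h$ also for the random variable $h(X_1,\dots,X_m)$.

For centered kernels that need not have exponential moments, Bakhshizadeh \cite{B} studied $\bP(U_n>t)$ in two settings.
\begin{enumerate}
\item \emph{Finite samples.} The main theorem, \cite[Theorem 2.4]{B}, bounds $\bP(U_n>t)$ for all $n$ and $t$.
\item \emph{Large deviations.} From this bound, \cite[Lemmas 2.14 and 2.19]{B} deduce that $\log\bP(U_n>t)\sim\log\bP(h>kt)$ when one large argument is enough to make the kernel large.
\end{enumerate}

Our purpose is a simpler proof of the main theorem. It is given in full at the start of Section \ref{sec:upper} and quotes no earlier result. The idea is to avoid exponentiating $U_n$. We use $U_n$ only through its first moment on the deviation event, where the dependence between its summands plays no role.

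The rest of the paper concerns the second setting. We do not prove the limits there under their original hypotheses, since Section \ref{sec:necessity} shows that those hypotheses are insufficient. We prove a corrected version, which also reaches tails heavier than Weibull.

\subsection{Related works}

Hoeffding \cite[Section 5]{H63} wrote $U_n$ as an average, over all $n!$ orderings of the sample, of means of $k$ independent terms. Jensen's inequality then bounds the moment generating function of $U_n$. This remains the standard route to bounds with effective sample size $k$; see the survey of Pitcan \cite{P}. Wang, Guo and Ramon \cite{WGR} improve $k$ to $n/m$ using fractional matchings, and Ai, Chen, Ku\v{z}elka and Wang \cite{ACKW} do so for sampling without replacement.

The closest work is \cite{B}, which contains the only earlier proof of the theorem known to us. It applies Hoeffding's argument, in a form taken from Eichelsbacher and L\"owe \cite{EL}, to a truncated kernel. It then follows the treatment of iid sums by Bakhshizadeh, Maleki and de la Pe\~na \cite{BMP}. We keep Hoeffding's disjoint blocks, the Taylor estimate of \cite{BMP}, and the parameter choices of \cite{B,BMP}. Removing large summands by a union bound is classical; see Fuk and Nagaev \cite{FN}.

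Our symmetry step is an integrated form of the well-known fact that $U_n$ is the conditional mean of $h$ given the order statistics \cite[Chapter 5]{S}. The idea of studying the sample on the deviation event, where it is still exchangeable, comes from Csisz\'ar's entropy proof of the finite sample Sanov bound \cite{C}; see also \cite{Ba}. Our use of it needs no entropy.

\subsection{Some applications}

The limits apply to the sample variance $s_n^2$, whose kernel is $(x-y)^2/2$. Fix $t>0$. If $-\log\bP(|X|>x)\sim x^\gamma$ with $0<\gamma\le1$, then Lemma \ref{lem:kernels} gives
\[
-\log\bP\bigl(s_n^2>\operatorname{Var}X+t\bigr)\sim(nt)^{\gamma/2}.
\]
For standard log-normal samples, the same lemma gives $\frac18\log^2n$ on the right.

\section{Main results}

Section \ref{sec:upper} contains the tail bound and its proof. Sections \ref{sec:lower}--\ref{sec:necessity} examine its sharpness. Throughout, $\E[Z;A]$ means $\E[Z\one_A]$, and $x_+=\max(x,0)$.

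\subsection{Finite sample upper bound}\label{sec:upper}

\begin{assumption}\label{as:centered}
The kernel is integrable and $\E h=0$.
\end{assumption}

\begin{defn}
For $L,\eta\ge0$, let $v(L,\eta)=\E\bigl[h^2e^{\eta h_+};\,h\le L\bigr]$.
\end{defn}

This is the quantity $v(L,\eta)$ of \cite{B}, and \eqref{eq:main} below is \cite[Theorem 2.4]{B}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:centered} hold. For $t>0$, $L\ge0$ and $0\le s\le\eta$, with $v=v(L,\eta)$,
\begin{equation}\label{eq:free}
\bP(U_n>t)\le\exp\Bigl(-kst+\frac{ks^2v}{2}\Bigr)+\binom nm\bP(h>L).
\end{equation}
In particular, let $I\ge0$ satisfy $\bP(h>x)\le e^{-I(x)}$ for $x\ge0$, let $0<\beta\le1$, and take
\[
L=kt,\qquad \eta=\beta\,\frac{I(kt)}{kt},\qquad c=1-\frac{\eta v}{2t}.
\]
Then
\begin{equation}\label{eq:main}
\bP(U_n>t)\le\exp\Bigl(-\frac{kt^2}{2v}\Bigr)+\exp\Bigl(-\beta I(kt)\max\bigl(\tfrac12,c\bigr)\Bigr)+\binom nm e^{-I(kt)}.
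\end{equation}
\end{theorem}

The boundary cases need no argument. If $v=0$, then $h\ge0$ and hence $h=0$ almost surely. If $v=\infty$, both bounds are at least $1$. At $t=0$, which \cite{B} allows, the first term of \eqref{eq:main} is $1$.

\begin{proof}
Let $A$ be the event that $U_n>t$ and $h_S\le L$ for all $S$. Permuting the sample changes neither its law nor $A$. So $\E[h_S;A]$ is the same for all $S$, and therefore equals its average over $S$:
\begin{equation}\label{eq:sym}
\E[h_S;A]=\E[U_n;A]\ge t\,\bP(A).
\end{equation}
Fix disjoint $m$-element sets $S_1,\dots,S_k$ and put $Z=s\sum_{j}(h_{S_j}-t)$. Then $\E[Z;A]\ge0$, so
\begin{equation}\label{eq:key}
\bP(A)\le\E[1+Z;A]\le\E[e^Z;A]\le e^{-kst}\,\bigl(\E[e^{sh};\,h\le L]\bigr)^k .
\end{equation}
The last step uses $\one_A\le\prod_j\one(h_{S_j}\le L)$ and the independence of the $h_{S_j}$. Next,
\[
e^{sh}\one(h\le L)\le1+sh+\tfrac12s^2h^2e^{\eta h_+}\one(h\le L),
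\]
by Taylor's formula if $h\le L$, and trivially if $h>L$. Hence $\E[e^{sh};h\le L]\le1+s^2v/2\le e^{s^2v/2}$. Since $\bP(U_n>t)\le\bP(A)+\binom nm\bP(h>L)$, this proves \eqref{eq:free}.

For \eqref{eq:main}, take $s=\min(t/v,\eta)$. If $t/v\le\eta$, the exponent in \eqref{eq:free} is $-kt^2/(2v)$. Otherwise it is $-k\eta tc=-\beta I(kt)c$, and $c>\frac12$.
\end{proof}

\begin{remark}[What the proof avoids]
The proof in \cite{B} introduces a second U-statistic, with kernel $h\one(h\le L)$. It represents this statistic as an average over permutations, bounds its moment generating function by convexity, and returns to the tail by Markov's inequality. Lines \eqref{eq:sym} and \eqref{eq:key} replace these four steps. Because the cutoff is placed on the event, the kernel stays centered, and the lemma on truncated variables that \cite{B} imports from \cite{BMP} reduces to one pointwise inequality.
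\end{remark}

\subsubsection{The parameter $v$}

To take limits in \eqref{eq:free}, we need $v$ to stay bounded. As in \cite[Lemma 2]{BMP}, we obtain this from monotonicity of $I(x)/x$.

\begin{defn}\label{def:regular}
A function $I:[0,\infty)\to[0,\infty)$ is a \emph{regular rate} for a random variable $Y$ if $I$ is non-decreasing, $I(x)/x$ is non-increasing on $(0,\infty)$, and
\[
-\log\bP(Y>x)\sim I(x),\qquad I(x)/\log x\to\infty\qquad(x\to\infty).
\]
\end{defn}

It is enough that the two monotonicity properties hold for large $x$, since $I$ may be made linear on an initial interval.

\begin{lemma}\label{lem:regular}
Let $I$ be a regular rate for $Y$, and let $0\le\beta<1$.
\begin{enumerate}
\item[(a)] $I$ is subadditive, $I(\lambda x)\le\lambda I(x)$ for $\lambda\ge1$, and $x_n\sim y_n$ implies $I(x_n)\sim I(y_n)$.
\item[(b)] $\E\bigl[(1+Y_+)^qe^{\beta I(Y_+)}\bigr]<\infty$ for every $q\ge0$.
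\item[(c)] If $Y=h$ and $\E h^2<\infty$, then $\sup_{L>0}v\bigl(L,\beta I(L)/L\bigr)<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $x,y>0$, the ratio $I(x)/I(y)$ lies between $1$ and $x/y$. This gives the last two claims. For the first, add $I(x)\ge\frac{x}{x+y}I(x+y)$ and $I(y)\ge\frac{y}{x+y}I(x+y)$.

(b) The event $j<Y\le j+1$ contributes at most $(j+2)^qe^{\beta I(j+1)}\bP(Y>j)=e^{-(1-\beta+o(1))I(j)}$, which is summable in $j$.

(c) For $0\le x\le L$ we have $xI(L)/L\le I(x)$. So the supremum is at most $\E[h^2e^{\beta I(h_+)}]$, which is finite by (b).
\end{proof}

\subsection{Lower bound}\label{sec:lower}

The lower bound is the argument of \cite[Lemma 2.11]{B} with a slack parameter $\delta$. Choose a non-decreasing sequence $b_n\ge0$ with $\bP(|X|>b_n)\le\frac1{2n}$, and define the universally measurable function
\[
\varphi_n(x)=\inf\bigl\{h(x,y_2,\dots,y_m):|y_2|,\dots,|y_m|\le b_n\bigr\}.
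\]

\begin{lemma}\label{lem:lower}
For $n>m$ and $\delta\ge0$,
\[
\bP(U_n>t)\ge\Bigl(\bP(U_{n-1}>-\delta)-\frac25\Bigr)\,\bP\Bigl(\varphi_n(X)\ge\frac nm(t+\delta)\Bigr).
\]
\end{lemma}

\begin{proof}
The event $B=\{|X_i|\le b_n\text{ for all }i<n\}$ has probability at least $(1-\frac1{2n})^{n-1}\ge e^{-1/2}>\frac35$. On $B$,
\[
U_n\ge\Bigl(1-\frac mn\Bigr)U_{n-1}+\frac mn\,\varphi_n(X_n).
\]
The claim follows because $B\cap\{U_{n-1}>-\delta\}$ is independent of $X_n$.
\end{proof}

\subsection{Large Deviation Principle}\label{sec:ldp}

Now $h$ is fixed and $n\to\infty$. The level $t=t_n>0$ may vary with $n$, subject to the same condition as in \cite{B}.

\begin{assumption}\label{as:zone}
$I(kt)=o(kt^2)$ as $n\to\infty$.
\end{assumption}

Call $h$ \emph{non-degenerate} if $\E[h\mid X_1]$ is not almost surely constant. For a centered non-degenerate kernel with $\E h^2<\infty$, Hoeffding's central limit theorem \cite{H48} states that $\sqrt n\,U_n$ converges in law to a centered normal variable of positive variance. We use it only for the last sentence of Lemma \ref{lem:ldp} and for Lemma \ref{lem:example}.

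\begin{lemma}\label{lem:ldp}
Let $h$ have finite variance and a regular rate $I$, and let Assumptions \ref{as:centered} and \ref{as:zone} hold. If
\begin{equation}\label{eq:cond}
\limsup_{n\to\infty}\frac{-\log\bP\bigl(\varphi_n(X)\ge\lambda nt/m\bigr)}{I(kt)}\le\lambda
\end{equation}
for every $\lambda>1$, then
\begin{equation}\label{eq:ldp}
\lim_{n\to\infty}\frac{-\log\bP(U_n>t)}{I(kt)}=1.
\end{equation}
If $t$ is constant or $h$ is non-degenerate, one may instead assume \eqref{eq:cond} for $\lambda=1$ only, as is done in \cite{B}.
\end{lemma}

The proof is in Section \ref{pf:ldp}. The next lemma, proved in Section \ref{pf:kernels}, replaces the four separate computations behind \cite[Lemma 2.19]{B}.

\begin{lemma}\label{lem:kernels}
Let $|X|$ have a regular rate $J$. Let $\rho:\R^m\to[0,\infty)$ be a symmetric Borel function with
\begin{equation}\label{eq:rho}
\bigl|\rho(x_1,\dots,x_m)-|x_1|\bigr|\le1+|x_2|+\dots+|x_m|,
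\end{equation}
and let $h=a(\rho^p-\E\rho^p)$, where $a>0$ and $p\ge1$. Then $I(x)=J\bigl((x/a)^{1/p}\bigr)$ is a regular rate for $h$, and \eqref{eq:ldp} holds under Assumption \ref{as:zone}. This covers the centered versions of
\[
|x-y|,\qquad(x-y)^2,\qquad\max(|x_1|,\dots,|x_m|),\qquad\tfrac12(x^2+y^2)-\max(x,y).
\]
\end{lemma}

\subsection{Discussion on the need for a regularity condition}\label{sec:necessity}

Monotonicity of $I(x)/x$ or $J(x)/x$ is not assumed in \cite[Lemmas 2.14 and 2.19]{B}. The shape conditions used there are that $I$ is bounded below by a positive power and, for the four kernels, that $J$ is subadditive up to a constant and grows faster than $\log x$. These do not suffice.

\begin{lemma}\label{lem:example}
There is a random variable $X\ge0$ with the following properties. Fix any $m\ge1$, let $h$ be the centered version of $\max(|x_1|,\dots,|x_m|)$, and put $J(x)=-\log\bP(X>x)$ and $I(x)=-\log\bP(h>x)$. Then:
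\begin{enumerate}
\item[(a)] $J$ is subadditive, both $I(x)$ and $J(x)$ are at least $c_0x^{1/6}$ for some $c_0>0$, and $I(x)=o(x)$;
\item[(b)] $-\log\bP(\varphi_n(X)\ge n/m)\sim I(k)$;
\item[(c)] $\displaystyle\liminf_{n\to\infty}\frac{-\log\bP(U_n>1)}{I(k)}\le\frac12$.
\end{enumerate}
\end{lemma}

The proof is in Section \ref{pf:example}. By (a) and (b), the hypotheses of both lemmas of \cite{B} hold with $t=1$. By (c), their conclusion fails. The gap is in \cite[Lemma 2.8]{B}, where a bound on $v$ proved in \cite{BMP} for $I(x)=c_0x^{1/\alpha}$ is applied to every $I(x)\ge c_0x^{1/\alpha}$. The finite sample theorem is not affected.

\section{Future works}

We have not decided whether \eqref{eq:cond} with $\lambda=1$ suffices when $h$ is degenerate and $t$ varies with $n$. It would also be useful to know the weakest condition on $I$ that can replace monotonicity of $I(x)/x$ in Lemma \ref{lem:ldp}.

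\section{Proofs}

It remains to prove the lemmas of Sections \ref{sec:ldp} and \ref{sec:necessity}. Theorem \ref{thm:main} does not depend on them.

\subsection{Proof of Lemma \ref{lem:ldp}}\label{pf:ldp}

\begin{proof}
Put $L=kt$. Since $I(L)\ge I(1)\min(L,1)$ and $I(1)>0$, Assumption \ref{as:zone} gives $k\min(L,1)=o(L^2)$. So $L>1$ eventually, and
\begin{equation}\label{eq:scale}
\sqrt n=o(L),\qquad nt^2\to\infty,\qquad\log n=o(I(L)).
\end{equation}

Fix $0<\beta<1$ and apply \eqref{eq:free} with $s=\eta=\beta I(L)/L$. By Lemma \ref{lem:regular}(c), Assumption \ref{as:zone} and \eqref{eq:scale},
\[
\bP(U_n>t)\le\exp\Bigl(-\beta I(L)+O\Bigl(\frac{I(L)^2}{kt^2}\Bigr)\Bigr)+n^m\,\bP(h>L)=e^{-(\beta+o(1))I(L)}.
\]
Letting $\beta\uparrow1$ shows that the ratio in \eqref{eq:ldp} has lower limit at least $1$.

For the other direction, note that $\E[h_Sh_{S'}]=0$ when $S$ and $S'$ are disjoint. At most a fraction $m^2/n$ of all pairs $(S,S')$ intersect, so $\E U_n^2\le m^2\,\E h^2/n$. Take $\delta=(\lambda-1)t$ with $\lambda>1$. Chebyshev's inequality and \eqref{eq:scale} give $\bP(U_{n-1}>-\delta)\to1$. By Lemma \ref{lem:lower} and \eqref{eq:cond}, the ratio in \eqref{eq:ldp} has upper limit at most $\lambda$. Let $\lambda\downarrow1$.

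Finally, assume \eqref{eq:cond} for $\lambda=1$ only. If $h$ is non-degenerate, then $\bP(U_{n-1}>0)\to\frac12>\frac25$, so we may use Lemma \ref{lem:lower} with $\delta=0$. If $t$ is constant, fix $\lambda>1$ and put $N=\lceil\lambda n\rceil$. Since $\varphi_n\ge\varphi_N$,
\[
-\log\bP\Bigl(\varphi_n(X)\ge\frac{\lambda nt}m\Bigr)\le-\log\bP\Bigl(\varphi_N(X)\ge\frac{Nt}m\Bigr)\le(1+o(1))\,I\bigl(\lfloor N/m\rfloor t\bigr)\le(\lambda+o(1))\,I(kt).
\]
Thus \eqref{eq:cond} holds for every $\lambda>1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kernels}}\label{pf:kernels}

\begin{proof}
By Lemma \ref{lem:regular}(b) and \eqref{eq:rho}, all moments of $X$ and $h$ are finite. We find the tail of $\rho$ from exponential moments of $J(\rho)$, a standard device for heavy tails (see, for example, \cite{L}). For $0<\beta<1$, subadditivity of $J$ and \eqref{eq:rho} give
\[
e^{\beta J(y)}\,\bP(\rho>y)\le\E e^{\beta J(\rho)}\le e^{\beta J(1)}\bigl(\E e^{\beta J(|X|)}\bigr)^m<\infty.
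\]
Conversely, if $\bP(|X|\le M)\ge\frac12$, then \eqref{eq:rho} gives $\bP(\rho>y)\ge2^{-m}\,\bP(|X|>y+1+mM)$. By Lemma \ref{lem:regular}(a) we get $-\log\bP(\rho>y)\sim J(y)$, and then $-\log\bP(h>x)\sim I(x)$. The other properties in Definition \ref{def:regular} pass from $J$ to $I$ because $p\ge1$.

To check \eqref{eq:cond}, take $b_n=(2n\,\E|X|^{2p})^{1/(2p)}$, which is admissible by Markov's inequality. By \eqref{eq:scale}, whose derivation did not use \eqref{eq:cond}, we have $b_n=o((kt)^{1/p})$. By \eqref{eq:rho}, $\varphi_n(x)\ge\lambda nt/m$ whenever
\[
|x|>y_n:=1+mb_n+\Bigl(\frac{\lambda nt}{am}+\E\rho^p\Bigr)^{1/p}.
\]
Since $y_n\sim(\lambda kt/a)^{1/p}$, we have $-\log\bP(|X|>y_n)\sim I(\lambda kt)\le\lambda I(kt)$. So Lemma \ref{lem:ldp} applies.

For the first three kernels, take $\rho=|x-y|$ or $\rho=\max_i|x_i|$. For the fourth, let $\rho$ be the Euclidean distance from $(\max(x,y),\min(x,y))$ to $(1,0)$. The kernel equals $(\rho^2-1)/2$, and \eqref{eq:rho} follows from $|\rho-\sqrt{x^2+y^2}|\le1$.
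\end{proof}

\subsection{Proof of Lemma \ref{lem:example}}\label{pf:example}

\begin{proof}
We make $J$ double across intervals that are shorter than the normal fluctuations of $kU_n$. For $j\ge1$ let
\[
r_j=2^{5^j},\qquad E_j=[0,r_j^2]\cup[r_j^5-r_j^2,\,r_j^5],
\]
and let $f_j(x)$ be the length of $E_j\cap[0,x]$. Define
\[
J(x)=x^{1/6}+\sum_{j\ge1}\frac{f_j(x)}{r_j}.
\]
This function increases continuously from $0$ to $\infty$, so $\bP(X>x)=e^{-J(x)}$ defines a law on $[0,\infty)$.

(a) Consider an interval of length $y$. If it meets at most one component of $E_j$, its intersection with $E_j$ has length at most $\min(y,r_j^2)$. If it meets both, it contains the gap between them, and the length is at most $\min(y-r_j^5+2r_j^2,\,2r_j^2)$. Both bounds are at most $f_j(y)$. Hence each $f_j$ is subadditive, and so is $J$. Dominated convergence gives $J(x)=o(x)$.

Let $d=\E\max(X_1,\dots,X_m)$. Then $\bP(h>x)$ lies between $e^{-J(x+d)}$ and $me^{-J(x+d)}$, so $I(x)=J(x)+O(1)$. Since also $I(x)\ge I(0)>0$, (a) follows.

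(b) Here $\varphi_n(x)=|x|-d$, so the left side is $J(n/m+d)=I(k)+O(1)$.

(c) Write $r=r_j$ and let $j\to\infty$. On $[0,r^5]$, the terms of $J$ with index $i<j$ sum to $O(r^{1/5})$, those with $i>j$ sum to $O(1)$, and $x^{1/6}\le r^{5/6}$. Therefore
\[
J(r^5-r^2)\sim r,\qquad J(r^5)\sim2r.
\]
Take $n=mr^5$, so that $k=r^5$ and $I(k)\sim2r$. We have $kU_n\ge(k-1)U_{n-1}+X_n-d$, and hence
\[
\bP(U_n>1)\ge\bP(X>r^5-r^2)\;\bP\Bigl(U_{n-1}\ge\frac{r^2+d}{k-1}\Bigr).
\]
The kernel is non-degenerate, because $\E[h\mid X_1]\ge X_1-d$ is unbounded. As $(r^2+d)/(k-1)=o(n^{-1/2})$, the last factor tends to $\frac12$. Thus $-\log\bP(U_n>1)\le(1+o(1))r$ along this sequence.
\end{proof}

\end{document}
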